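# TWO CLOCKS ARE ENOUGH: A SHORT PROOF OF THE ANSWER-TURNOVER THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Enlarging a best-of-N pool repairs some wrong answers and corrupts some right ones. The turnover theorem of Anonymous (2026) determines both probabilities asymptotically, for every way of enlarging the pool, and gives sharp rates for accuracy and its increments. We prove the whole theorem with one linear substitution followed by dominated convergence. The substitution writes each quantity as an expectation over the same two exponential variables, whose law does not depend on the budgets. It removes the finite-budget tail bound, the integration by parts, and the beta-function asymptotics of the original proof. It also weakens the hypothesis for the rates: correctness need only approach its limit like a power, with no assumption on its derivative.

## 1 INTRODUCTION

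A verifier that sees more candidates may abandon a correct answer. Suppose that its most highly scored candidates are right 90% of the time. Doubling a large pool then leaves accuracy almost unchanged, although about 4.5% of runs go from right to wrong and about as many go the other way.

Theorem 1 of *Accuracy Is Not Stability* (Anonymous, 2026), henceforth the source, makes this precise. Its proof, the only one of the full statement that we know, has three separate estimates: for repair and corruption, for accuracy, and for the accuracy increment. Each integrates against a kernel that concentrates as the budget grows, and each cuts the domain at a threshold to control that concentration.

A change of coordinates holds the kernel fixed. On a logarithmic scale, the old winner and the best new candidate are competing exponential clocks. Given that the new candidate wins, the two clocks read $X/N+Y/M$ and $Y/M$ in distribution, where $N<M$ are the budgets and $X,Y$ are independent unit exponentials. Every limit can then be taken at fixed $X$ and $Y$.

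This property of exponential clocks is classical. Our contribution is to show that it yields the entire theorem, including the cancellation in the increment for which the source uses a derivative. After fixing the model (Section 2), we prove the representation (Section 3) and the theorem (Section 4). No result of the source is used. Section 5 compares the two proofs.

## 2 NESTED SELECTION AND THE QUANTILE MODEL

We use the source's model and notation for a fixed input. Candidates $(U_i,B_i)$, $i\ge1$, are i.i.d. The score quantile $U_i$ is uniform on $(0,1)$, and the correctness label $B_i\in\{0,1\}$ satisfies

$$q(u)=\mathbb P(B_i=1\mid U_i=u)$$

for a measurable $q:(0,1)\to[0,1]$. Discrete scores are included by breaking ties with one independent uniform key per candidate.

Let $C_N$ be the label of the candidate with the largest quantile among the first $N$. For $M>N$, *accuracy*, *corruption*, and *repair* are

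$$A_N=\mathbb P(C_N=1),\qquad h_{N,M}=\mathbb P(C_N=1,\,C_M=0),\qquad g_{N,M}=\mathbb P(C_N=0,\,C_M=1).$$

The last two are the *flows*, and their sum is the *turnover*. Abbreviate $h_N=h_{N,N+1}$ and $g_N=g_{N,N+1}$. Taking the expectation of $C_{N+1}-C_N$ gives

$$\Delta_N:=A_{N+1}-A_N=g_N-h_N. \tag{1}$$

## 3 RECORD FLOWS FROM TWO CLOCKS

Put $r(t)=q(e^{-t})$ for $t>0$. Let $X,Y$ be independent exponential variables of mean one, and define

$$P_{\rm old}=r\Big(\frac XN+\frac YM\Big),\qquad P_{\rm new}=r\Big(\frac YM\Big). \tag{2}$$

**Proposition 1** (Two-clock representation). *For all $1\le N<M$, we have $A_N=\mathbb E\,r(X/N)$ and*

$$\frac{M}{M-N}\,h_{N,M}=\mathbb E[P_{\rm old}(1-P_{\rm new})],\qquad \frac{M}{M-N}\,g_{N,M}=\mathbb E[(1-P_{\rm old})P_{\rm new}]. \tag{3}$$

*Proof.* The variables $-\log U_i$ are independent unit exponentials, and selection picks the smallest. Let $T$ be the minimum of the first $N$, and $S$ the minimum of the next $K=M-N$. These are independent exponentials of rates $N$ and $K$. Given all the quantiles, the labels of the two minimizers are independent with means $r(T)$ and $r(S)$. In particular, $A_N=\mathbb E\,r(T)=\mathbb E\,r(X/N)$.

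The selected candidate changes exactly when $S<T$, so

$$h_{N,M}=\iint_{0<s<t} r(t)\,[1-r(s)]\;NKe^{-Nt-Ks}\,dt\,ds.$$

Substitute $t=x/N+y/M$ and $s=y/M$. The domain becomes $x,y>0$, the Jacobian is $1/(NM)$, and $Nt+Ks=x+y$. Hence

$$NKe^{-Nt-Ks}\,dt\,ds=\frac KM\,e^{-x-y}\,dx\,dy,$$

which proves the first formula in (3). For the second, use the integrand $[1-r(t)]\,r(s)$. □

## 4 TURNOVER AND ITS RATES

The following statement contains all of the source's Theorem 1. The source assumes (6) in part (b); the alternative (7) is weaker.

**Theorem 1** (Turnover limits and accuracy rates). *Suppose that $q(u)\to\ell\in[0,1]$ as $u\uparrow1$.*

*(a) Along any sequence of integers $M_N>N$,*

$$\frac{M_N}{M_N-N}\,h_{N,M_N}\to\ell(1-\ell),\qquad \frac{M_N}{M_N-N}\,g_{N,M_N}\to\ell(1-\ell). \tag{4}$$

*In particular, $h_N\sim g_N\sim\ell(1-\ell)/N$ when $0<\ell<1$, and*

$$h_{N,M_N},\ g_{N,M_N}\to(1-\lambda^{-1})\,\ell(1-\ell)\qquad\text{when }M_N/N\to\lambda>1. \tag{5}$$

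*(b) Let $c\neq0$ and $\beta>0$. Suppose also that $q$ is absolutely continuous, with $q'\in L^1(0,1)$ and*

$$q'(u)\sim-c\beta(1-u)^{\beta-1}\qquad(u\uparrow1), \tag{6}$$

*or merely that*

$$q(u)-\ell\sim c(1-u)^\beta\qquad(u\uparrow1). \tag{7}$$

*Then*

$$A_N-\ell\sim c\,\Gamma(\beta+1)N^{-\beta},\qquad \Delta_N\sim-c\beta\,\Gamma(\beta+1)N^{-\beta-1}. \tag{8}$$

*When $0<\ell<1$, it follows that*

$$\frac{h_N+g_N}{|\Delta_N|}\sim\frac{2\ell(1-\ell)}{|c|\,\beta\,\Gamma(\beta+1)}\,N^\beta. \tag{9}$$

*Proof.* (a) Take $M=M_N$. Both arguments of $r$ in (2) lie in $(0,(X+Y)/N]$, so $P_{\rm old}\to\ell$ and $P_{\rm new}\to\ell$ almost surely. Bounded convergence in (3) gives (4). Multiplying by $1-N/M_N$ gives the two special cases.

(b) Condition (6) implies (7), because $q(u)-\ell=-\int_u^1q'$. So assume (7). Since $1-e^{-t}\sim t$, the ratio $(r(t)-\ell)/t^\beta$ tends to $c$ as $t\downarrow0$. It is therefore bounded near zero, and it is bounded elsewhere because $|r-\ell|\le1$. Thus $|r(t)-\ell|\le Lt^\beta$ for some $L$ and all $t>0$.

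Take $M=N+1$. Almost surely,

$$N^\beta\big(r(X/N)-\ell\big)\to cX^\beta,\qquad N^\beta(P_{\rm new}-\ell)\to cY^\beta,\qquad N^\beta(P_{\rm old}-\ell)\to c(X+Y)^\beta,$$

and all three sequences are bounded in absolute value by $L(X+Y)^\beta$. The variables $X$ and $Y$ have density $e^{-t}$, and their sum has density $te^{-t}$, so

$$\mathbb EX^\beta=\mathbb EY^\beta=\Gamma(\beta+1),\qquad \mathbb E(X+Y)^\beta=\Gamma(\beta+2)<\infty.$$

Dominated convergence now gives $N^\beta(A_N-\ell)\to c\,\Gamma(\beta+1)$ and, by (1) and (3),

$$N^\beta(N+1)\Delta_N=N^\beta\,\mathbb E[P_{\rm new}-P_{\rm old}]\;\to\;c\,[\Gamma(\beta+1)-\Gamma(\beta+2)]=-c\beta\,\Gamma(\beta+1).$$

This proves (8). Dividing $h_N+g_N\sim2\ell(1-\ell)/N$ by $|\Delta_N|$ gives (9). □

**Why no derivative is needed.** An asymptotic formula for a sequence cannot in general be differenced, and the proof does not difference the one for $A_N$. The additional factor $1/(N+1)$ in $\Delta_N$ is the exact probability of a replacement, which (3) extracts before any limit is taken. What remains is a difference of two terms of order $N^{-\beta}$ with distinct leading constants. First-order information about $q$ is therefore enough.

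**A verifier with discrete scores.** Let the score equal the integer $k\ge2$ with probability $1/\{k(k-1)\}$, and let a candidate with that score be correct with probability $1/2-1/(2k)$. After tie-breaking,

$$q(u)=\frac12-\frac1{2\lceil(1-u)^{-1}\rceil}.$$

This step function is not absolutely continuous, and its derivative vanishes almost everywhere, so (6) fails. Condition (7) holds with $\ell=1/2$, $c=-1/2$, and $\beta=1$. Theorem 1 gives a net gain $\Delta_N\sim1/(2N^2)$ against turnover $h_N+g_N\sim1/(2N)$.

## 5 RELATED WORK AND LIMITATIONS

The theorem is due to Anonymous (2026). The double integral derived in our Proposition 1 is the source's eq. (8) in logarithmic coordinates. Table 1 lists what each proof needs beyond the basic integral formulas and the implication from (6) to (7), which they share.

Table 1: **Steps in the two proofs.** Numbers in the middle column refer to the source.

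| Claim | Source proof | This proof, after one substitution |
|---|---|---|
| Flow limits | Compute a conditional tail probability and bound it uniformly in $M$ (eqs. 10, 29); derive a modulus-of-continuity estimate (Proposition 3); take an iterated limit | Bounded convergence |
| Accuracy rate | Split the remainder at a threshold; evaluate a beta integral and its asymptotics (eq. 30) | Dominated convergence |
| Increment rate | Integrate by parts (eq. 31); split the derivative remainder using $q'\in L^1$; evaluate a second beta integral and its asymptotics | The same dominated convergence |

The tools are standard. The substitution in Proposition 1 expresses the memorylessness of competing exponential clocks (see, e.g., Balog and Teh, 2015), which also underlies Rényi's (1953) representation of order statistics. Rescaling to obtain the first rate in (8) is the usual Abelian argument for Laplace transforms (see Widder, 1941, Chapter V).

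Several parts of the picture appear in other work on best-of-N. Khalaf et al. (2025) use the quantile model, and Dorner et al. (2025) identify limiting accuracy from the verifier's ROC curve. Gui et al. (2026) obtain the accuracy limit by bounded convergence, observe the exponential limit of the rescaled top quantile, and use the coordinate $-\log u$. They also give an increment identity for $q$ of bounded variation. Misra et al. (2026) give a derivative-free increment identity, which they use to count turning points.

Closest on the paired side, Sarkar and Baichoo (2026) show by exchanging two blocks that the turnover from $N$ to $2N$ equals $A_N(1-A_N)$ when scores do not tie. Together with $A_N\to\ell$, this gives a short proof of (4) for $M_N=2N$. Proposition 1 handles every sequence $M_N$ and both rates together.

**Limitations.** Like the source's theorem, ours assumes i.i.d. candidates for each input and a fixed pointwise score. Its conclusions are asymptotic. The source's finite-budget bound is a separate result, which our proof bypasses and which remains useful for explicit error estimates.

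## 6 CONCLUSION

Given a replacement, the old and new winning quantiles are functions of two unit exponentials whose law is the same at all budgets. Pointwise limits in this representation give the flows, and two gamma integrals give the rates. The turnover theorem follows in full, without smoothness of the correctness curve.

## AI USE STATEMENT

An AI system produced the proof and the text of this paper.

## REFERENCES

Anonymous. Accuracy is not stability: Answer turnover in test-time scaling. Submission to ICLR 2027, 2026.

Matej Balog and Yee Whye Teh. The Mondrian process for machine learning. *arXiv preprint arXiv:1507.05181*, 2015.

Florian E. Dorner, Yatong Chen, André F. Cruz, and Fanny Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. *arXiv preprint arXiv:2507.12399*, 2025.

Cheng Gui, Yihua Shao, Lei Li, Jingcai Guo, and Maolin Wang. Whether or where? Tail calibration signals finite-budget reward hacking in best-of-N selection. *arXiv preprint arXiv:2610.34375*, 2026.

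Hadi Khalaf, Claudio Mayrink Verdun, Alex Oesterling, Himabindu Lakkaraju, and Flavio du Pin Calmon. Inference-time reward hacking in large language models. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2506.19248.

Ujval Misra, Nivasini Ananthakrishnan, and Meena Jagadeesan. Nonmonotone scaling of best-of-N under reward misalignment. *arXiv preprint arXiv:2612.37479*, 2026.

Alfréd Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

Sohail Sarkar and Shakuntala Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. *arXiv preprint arXiv:2609.40190*, 2026.

David V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

## A AN EXACT CHECK

This calculation is not needed for the proof. For $q(u)=u$ we have $r(t)=e^{-t}$. Since $\mathbb Ee^{-aX}=1/(1+a)$ for $a\ge0$,

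$$\mathbb EP_{\rm new}=\frac M{M+1},\qquad \mathbb EP_{\rm old}=\frac N{N+1}\cdot\frac M{M+1},\qquad \mathbb E[P_{\rm old}P_{\rm new}]=\frac N{N+1}\cdot\frac M{M+2}.$$

Equations (1) and (3) then give

$$h_{N,M}=\frac{N(M-N)}{(N+1)(M+1)(M+2)},\qquad \Delta_N=\frac1{(N+1)(N+2)}.$$

The first formula agrees with the source's eq. (28). The second agrees with $A_N=N/(N+1)$, and with our (8) for $\ell=1$, $c=-1$, and $\beta=1$.
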